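# Link Recovery in Entity Evolutionary Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ time-stamped observations of $m$ entities, the SetEvolve method of Yang et al. estimates a network at each time by applying the graphical lasso to kernel-smoothed, Winsorized normal scores. Their main theorem says that networks of maximum degree $d$ are recovered with probability tending to one once $n>C(d^2\log m)^3$. We give a short, self-contained proof based on Hoeffding's inequality and the first-order optimality condition for convex functions. It needs no normal-score concentration theorem, matrix power series or fixed-point theorem. It covers the original sample size, bandwidth and penalty, and also allows a penalty smaller by a factor of $\log n$.

**Keywords:** evolutionary networks, nonparanormal, graphical lasso, support recovery

## 1 Introduction

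When a network is estimated from data, one wants to know whether its links are real. For example, a link that appears between a disease and a gene in one decade of the literature should reflect a conditional dependence and not sampling noise. Yang et al. [14] give such a guarantee for SetEvolve, with bandwidth $h=O(n^{-1/6})$, penalty $\lambda=O(n^{-1/6}\log n\sqrt{\log m})$ and $n>C(d^2\log m)^3$.

**Related work.** The proof in [14] delegates both of its parts. The covariance bound rests on the main technical theorem of Liu, Lafferty and Wasserman [6], stated for identically distributed samples in polynomial dimension, and on a bias lemma of Kolar and Xing [4]. Link recovery rests on three further propositions of [4]. Later work analyses normal scores more finely [9, 15] or replaces them by a smoothed Kendall's tau [8].

The standard route from a covariance bound to link recovery is the primal–dual witness method [13], as developed by Ravikumar et al. [10]. It expands a matrix inverse in a series and locates the witness by Brouwer's theorem. Saegusa and Shojaie [12] point out a continuity difficulty in that step, and the recent refinement of Graczyk et al. [2] still uses Brouwer's theorem. Li et al. [5] use convexity alone, but work in a Euclidean ball, so their sample size depends on the total number of links instead of $d$.

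**Present work.** We keep the witness idea and prove the theorem from three observations.

1. The Winsorized scores are uniformly close to *clipped* Gaussians. These are bounded, so Hoeffding's inequality handles all the randomness. The use of the slope of $\Phi^{-1}$ in this comparison comes from [6].
2. The witness can be defined as the minimizer over a small box. A Newton step from it stays in the box, so the step must be zero. That such a step is a descent direction is a textbook fact [1], and side constraints appear in witness proofs in [7]. Here this fact replaces Brouwer's theorem.
3. The witness argument needs $d\lambda$ to be small, while the scalings of [14] only give $d\lambda=O(\log n)$. One matrix identity shows that the minimum-signal condition supplies the missing bound.

## 2 Link Recovery for SetEvolve

### 2.1 Overview

We observe independent vectors $Y_i=(Y_{i1},\dots,Y_{im})$, $m\ge2$, at times $t_1,\dots,t_n\in[0,1]$. In the evolutionary nonparanormal model there are strictly increasing functions $g_j$ such that
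$$
(g_1(Y_{i1}),\dots,g_m(Y_{im}))\sim\mathcal N(0,\Sigma(t_i)),\qquad \Sigma(t)=\Theta(t)^{-1}. \tag{1}
$$
The variances $\Sigma_{jj}(t_i)=s_j^2$ do not depend on $i$. This is implicit in [14], as Section 3 explains. The *links* at time $t$ are the pairs $j\ne k$ with $\Theta_{jk}(t)\neq0$. We want to recover them at every time in a fixed set $\mathcal T$ of at most $n$ points. Let $d\geq1$ bound the node degrees at these times.

For a matrix $M$, let $\|M\|_{\max}$ be the largest absolute entry and $\|M\|_{\rm row}$ the largest absolute row sum. For symmetric $M$, the latter bounds the spectral norm. We write $\langle M,M'\rangle=\sum_{j,k}M_{jk}M'_{jk}$ and
$$
\varepsilon=n^{-1/6}\sqrt{\log m}.
$$

### 2.2 Evolutionary Network Construction

We recall the estimator of [14]. Let $\hat F_j$ be the empirical distribution function of $Y_{1j},\dots,Y_{nj}$, and put
$$
\delta=\frac1{4n^{1/4}\sqrt{\pi\log n}},\qquad q(p)=\Phi^{-1}\big(\min\{\max\{p,\delta\},1-\delta\}\big).
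$$
With locations $u_j$ and scales $\sigma_j$, the transformation and the smoothed covariance are
$$
f_j(x)=u_j+\sigma_j\,q(\hat F_j(x)),\qquad S_f(t)=\sum_i w_i^t\,f(Y_i)f(Y_i)^\top .
$$
The weights $w_i^t$ are proportional to $K((t_i-t)/h)$ and sum to one. With $S=S_f(t)$, the estimate $\hat\Theta(t)$ minimizes
$$
L(M)=-\log\det M+\langle S,M\rangle+\lambda\sum_{j,k}|M_{jk}|
$$
over positive definite $M$. The subgradients of $L$ at $M$ are the matrices
$$
G=S-M^{-1}+\lambda U, \tag{2}
$$
where $U$ is symmetric, $\|U\|_{\max}\le1$, and $U_{jk}=\operatorname{sign}M_{jk}$ wherever $M_{jk}\neq0$. Since $L$ is strictly convex, a point with a zero subgradient is its unique minimizer. Taking $M=\operatorname{diag}(1/(S_{jj}+\lambda))$ shows that
$$
\hat\Theta(t)\text{ has no links if all }S_{jj}>-\lambda\text{ and }|S_{jk}|\le\lambda\text{ for all }j\ne k. \tag{3}
$$
If the diagonal is left unpenalized, the estimator requires $S_{jj}>0$, and the same arguments apply with $U_{jj}=0$.

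### 2.3 Theoretical Analysis

Yang et al. import their hypotheses from [4] without listing them. We therefore state them explicitly, using the standard form of the graph conditions in [6, 10] rather than quoting [4]. Fix constants $\kappa\ge1$ and $\alpha\in(0,1]$. Everything else may depend on $n$.

For a given $t$, let $J$ be the set of ordered pairs $(j,k)$ with $\Theta_{jk}(t)\ne0$, including the diagonal. Let $\Gamma=\Sigma(t)\otimes\Sigma(t)$, the positive definite matrix of the map $X\mapsto\Sigma(t)X\Sigma(t)$.

- **(A1) Smoothness.** $\|\Sigma(t)-\Sigma(t')\|_{\max}\le\kappa|t-t'|$ for all $t,t'$.
- **(A2) Graphs.** For $t\in\mathcal T$,
$$\|\Sigma(t)\|_{\rm row}\le\kappa,\qquad\|\Gamma_{JJ}^{-1}\|_{\rm row}\le\kappa,\qquad\|\Gamma_{J^cJ}\Gamma_{JJ}^{-1}\|_{\rm row}\le1-\alpha .$$
- **(A3) Kernel.** For $t\in\mathcal T$, we have $\sum_i|w_i^t|\le\kappa$, $\sum_i(w_i^t)^2\le\kappa/(nh)$, and $w_i^t=0$ when $|t_i-t|>h$.
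- **(A4) Normalization.** $\max_j(|u_j|+|\sigma_j-s_j|)\le\kappa\varepsilon/\log n$ with probability at least $1-\pi_n$, where $\pi_n\to0$.

Bounded first derivatives of the entries of $\Sigma$ give (A1). So do bounded first derivatives of the entries of $\Theta$ when $\|\Sigma(t)\|_{\rm row}$ is bounded in $t$, because $\Sigma(t)-\Sigma(t')=\Sigma(t)(\Theta(t')-\Theta(t))\Sigma(t')$.

For $t_i=i/n$ and $1/n\le h\le1$, (A3) holds for every bounded kernel supported on $[-1,1]$ whose normalizing sum is of order $nh$. This includes the box kernel of [14].

Condition (A4) is automatic under the convention $u_j=0$, $\sigma_j=s_j=1$, which is the setting of the theorem of [6] used in [14]. Section 3 treats empirical means and standard deviations.

**Theorem 1.** *Assume (A1)–(A4). There are constants $A$ and $C$, depending only on $\kappa$ and $\alpha$, such that the following holds. Suppose that*
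$$
n>C(d^2\log m)^3,\qquad n^{-1/2}\le h\le\kappa n^{-1/6},\qquad\lambda\ge A\varepsilon .
$$
*Then with probability at least $1-3/n-\pi_n$, for all $t\in\mathcal T$:*

*(a) If every link at time $t$ has $|\Theta_{jk}(t)|\ge A\lambda$, then $\hat\Theta(t)$ has exactly the links of $\Theta(t)$, with the correct signs.*

*(b) If $\lambda\le1/(Ad)$, as is the case for $\lambda=A\varepsilon$, then without any signal condition $\hat\Theta(t)$ has no false links and contains every link with $|\Theta_{jk}(t)|>2\kappa\lambda$.*

The theorem of [14] is part (a) with $h\asymp n^{-1/6}$ and $\lambda\asymp\varepsilon\log n$, a penalty that exceeds $A\varepsilon$ for large $n$. Its statement does not display a minimum signal of order $\lambda$, but exact recovery is false without one (Section 3).

Besides elementary inequalities, we use two classical facts.

- **Hoeffding's inequality** [3]. If the $\xi_i$ are independent and $|\xi_i|\le c_i$, then $|\sum_i(\xi_i-\mathbb E\xi_i)|\le x(\sum_ic_i^2)^{1/2}$ with probability at least $1-2e^{-x^2/2}$.
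- **First-order optimality** [11, Theorem 27.4]. If $M$ minimizes a convex function over a convex subset of the interior of its domain, then some subgradient $G$ at $M$ satisfies $\langle G,M'-M\rangle\ge0$ for all $M'$ in that subset.

*Proof.* We write $\lesssim$ for an inequality up to a factor depending only on $\kappa$. The sample size condition is equivalent to $d\varepsilon<C^{-1/6}$. The final choice of $C$ will ensure $\varepsilon\le1$ and $n\ge3$.

**Step 1: the covariance.** *With probability at least $1-3/n-\pi_n$,*
$$
\max_{t\in\mathcal T}\|S_f(t)-\Sigma(t)\|_{\max}\le C_0\,\varepsilon,\qquad C_0=C_0(\kappa). \tag{4}
$$

Put $\ell=\log(mn)$. Since $\ell\lesssim\log m\log n$ and $n^{-1/12}\log^{3/2}n$ is bounded,
$$
n^{-1/4}\sqrt\ell\,\log n\lesssim\varepsilon. \tag{5}
$$
Put $b=\Phi^{-1}(1-\delta)$. The Gaussian tail bound $\delta\le e^{-b^2/2}$ shows that $|q|\le b\lesssim\sqrt{\log n}$, and that $q$ has Lipschitz constant $\sqrt{2\pi}\,e^{b^2/2}\le\sqrt{2\pi}/\delta$.

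The variables $Z_{ij}=g_j(Y_{ij})/s_j$ are standard normal. Define
$$V_{ij}=s_j\,q(\Phi(Z_{ij})),$$
which is $s_j$ times $Z_{ij}$ clipped to $[-b,b]$. Since $s_j^2\le\kappa$, we have $|V_{ij}|\lesssim\sqrt{\log n}$.

We apply Hoeffding's inequality at most $mn+m^2n$ times below, always with $x=2\sqrt\ell$. Each application fails with probability at most $2/(mn)^2$, for a total of at most $3/n$. We work on the event that none fails and the bound in (A4) holds.

*Ranks.* Given $Z_{ij}$, the count $n\hat F_j(Y_{ij})-1$ is a sum of $n-1$ independent indicators with mean $\Phi(Z_{ij})$. Hence $|\hat F_j(Y_{ij})-\Phi(Z_{ij})|\le1/n+2\sqrt{\ell/n}$ for all $i,j$. By (A4) and (5),
$$
|f_j(Y_{ij})-V_{ij}|\lesssim|u_j|+b|\sigma_j-s_j|+\delta^{-1}\sqrt{\ell/n}\lesssim\varepsilon/\sqrt{\log n}.
$$
Therefore
$$
|f_j(Y_{ij})f_k(Y_{ik})-V_{ij}V_{ik}|\lesssim\varepsilon. \tag{6}
$$

*Fluctuation.* The products $V_{ij}V_{ik}$ are independent over $i$ and have absolute value $\lesssim\log n$. By (A3), $nh\ge\sqrt n$ and (5), for all $j,k$ and $t\in\mathcal T$,
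$$
\Big|\sum_iw_i^t\big(V_{ij}V_{ik}-\mathbb E[V_{ij}V_{ik}]\big)\Big|\lesssim\log n\,\sqrt{\ell/(nh)}\lesssim\varepsilon. \tag{7}
$$

*Bias.* Clipping changes $Z_{ij}Z_{ik}$ by at most $|Z_{ij}Z_{ik}|$, and only on an event of probability at most $4\delta\le n^{-1/4}$. Also $\mathbb E|Z_{ij}Z_{ik}|^3\le\mathbb EZ_{ij}^6=15$. Whenever $w_i^t\ne0$, Hölder's inequality and (A1) give
$$
|\mathbb E[V_{ij}V_{ik}]-\Sigma_{jk}(t)|\le\kappa\,15^{1/3}(n^{-1/4})^{2/3}+\kappa h\lesssim\varepsilon. \tag{8}
$$
Summing (6) and (8) against $|w_i^t|$ and adding (7) proves (4).

**Step 2: the box.** Fix $t\in\mathcal T$ and drop it from the notation. Let $D$ be the largest number of nonzero entries in a row of $\Theta$. *If*
$$
\|S-\Sigma\|_{\max}\le\frac{\alpha\lambda}4\qquad\text{and}\qquad D\lambda\le\frac{\alpha}{32\kappa^5}, \tag{9}
$$
*then $\hat\Theta-\Theta$ lies in the box*
$$
\mathcal B=\{\Delta=\Delta^\top:\ \Delta_{J^c}=0,\ \|\Delta\|_{\max}\le2\kappa\lambda\}.
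$$

We have $\Theta\succeq I/\kappa$, and each $\Delta\in\mathcal B$ has $\|\Delta\|_{\rm row}\le2\kappa D\lambda\le1/(2\kappa)$. Thus $\Theta+\Delta\succeq I/(2\kappa)$ throughout $\mathcal B$. By compactness we may choose $\Delta\in\mathcal B$ minimizing $L(\Theta+\Delta)$.

Let $W=(\Theta+\Delta)^{-1}$. Substituting $W=\Sigma-W\Delta\Sigma$ into $W=\Sigma-\Sigma\Delta W$ gives
$$
S-W=\Sigma\Delta\Sigma+N,\qquad N=S-\Sigma-(\Delta\Sigma)^\top W(\Delta\Sigma).
$$
The columns of $\Delta$ have Euclidean norm at most $2\kappa\lambda\sqrt D$, so those of $\Delta\Sigma$ have norm at most $2\kappa^2\lambda\sqrt D$. The spectral norm of $W$ is at most $2\kappa$. Hence
$$
\|N\|_{\max}\le\alpha\lambda/4+8\kappa^5D\lambda^2\le\alpha\lambda/2 .
$$

By first-order optimality, some subgradient $G=\Sigma\Delta\Sigma+N+\lambda U$ of the form (2) satisfies $\langle G,X-\Delta\rangle\ge0$ for all $X\in\mathcal B$. We test this on the Newton point, namely the unique $X$ supported on $J$ with
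$$
(\Sigma X\Sigma)_J=-(N+\lambda U)_J .
$$
It is symmetric by uniqueness, and $\|X\|_{\max}\le\kappa(1+\alpha/2)\lambda$ by (A2). So $X\in\mathcal B$. Since $G$ agrees with $\Sigma(\Delta-X)\Sigma$ on $J$,
$$
0\le\langle G,X-\Delta\rangle=-\|\Sigma^{1/2}(X-\Delta)\Sigma^{1/2}\|_F^2 .
$$
Thus $X=\Delta$ and $G_J=0$.

It follows that $(\Sigma\Delta\Sigma)_{J^c}=-\Gamma_{J^cJ}\Gamma_{JJ}^{-1}(N+\lambda U)_J$, and (A2) gives
$$
\|(S-W)_{J^c}\|_{\max}\le(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2\le\lambda .
$$
As $\Theta+\Delta$ vanishes on $J^c$, we may replace $U_{J^c}$ by $-(S-W)_{J^c}/\lambda$ in (2). The resulting subgradient is zero, so $\hat\Theta=\Theta+\Delta$.

**Step 3: the rows of $\Theta$.** *We have $\|\Theta\|_{\rm row}\le\kappa^2$.*

The matrix $R=e_je_j^\top\Theta$ keeps row $j$ of $\Theta$ and is zero elsewhere. It is supported on $J$, and $\Sigma R\Sigma=\Sigma e_je_j^\top$. Hence $R_J=\Gamma_{JJ}^{-1}(\Sigma e_je_j^\top)_J$. Because $\Gamma_{JJ}^{-1}$ is symmetric, its absolute column sums are at most $\kappa$. Therefore
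$$
\sum_k|\Theta_{jk}|\le\kappa\sum_k|\Sigma_{kj}|\le\kappa^2 .
$$

**Step 4: the constants.** Take $A=\max\{4C_0,64\kappa^7\}/\alpha$ and $C=A^{12}$. Then $A\varepsilon\le1/(Ad)$, and (4) gives the first condition of (9).

In case (b), $D\lambda\le2d\lambda\le2/A$. This gives the second condition of (9), and Step 2 proves the claim.

In case (a), if there are no links, then (3) applies. Otherwise $D\ge2$, and some row of $\Theta$ has $D-1$ off-diagonal entries of absolute value at least $A\lambda$. By Step 3,
$$
D\lambda\le2(D-1)\lambda\le2\kappa^2/A\le\alpha/(32\kappa^5).
$$
Step 2 now excludes false links. Every true link keeps its sign because $2\kappa\lambda<A\lambda$. ∎

## 3 Case Studies

We examine the three conditions that we have made explicit.

**A weak link.** Let $m=2$, $u_j=0$, $\sigma_j=s_j=1$ and $A\varepsilon\le\lambda\le1$. Let the correlation be $\lambda/2$ at all times. Then (A1) and (A2) hold with $\kappa=4$ and $\alpha=1$, and $|\Theta_{12}|\ge\lambda/2$. By (4), $|S_{12}|\le3\lambda/4$ with probability tending to one, so the link is missed by (3). The signal condition in part (a) is therefore sharp up to its constant.

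**Empirical moments.** Let $u_j$ and $\sigma_j$ be the sample mean and standard deviation, as in [14]. Adopt the identification $\mathbb EY_{ij}=0$, $\operatorname{Var}Y_{ij}=s_j^2$ of [6]. If the marginals are uniformly sub-Gaussian, Bernstein's inequality bounds all $|u_j|$ and $|\sigma_j^2-s_j^2|$ by $O(\sqrt{\ell/n})$ with probability $1-O(1/n)$. Since $|\sigma_j-s_j|\le|\sigma_j^2-s_j^2|^{1/2}$ and $(\ell/n)^{1/4}=o(\varepsilon/\log n)$, condition (A4) holds.

This version of the estimator does need some tail condition. Take $m=2$ and latent correlation $1/2$. Choose marginals with positive density, mean $0$, variance $1$ and mass $1-n^{-2}$ on $[-1/n,1/n]$. With probability at least $1-2/n$, all observations lie in that interval. Then $\|S\|_{\max}=O(n^{-2}\log n)$, and the link is missed by (3).

**Pooled and discrete marginals.** The transformation in [14] is built from the marginal distribution pooled over time, and its population version makes that distribution Gaussian. A mixture of centred Gaussians is Gaussian only if their variances agree, as one sees by comparing second and fourth moments. The model thus forces the constant variances used in Section 2.1. It also forces continuous marginals, since no function of a discrete variable is a nondegenerate Gaussian. For entity counts, model (1) is an idealization, both here and in [14].

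## 4 Conclusion

The link recovery guarantee of SetEvolve follows from Hoeffding's inequality for clipped Gaussians, one Newton step in a box, and a row-sum bound on the precision matrix. The proof keeps the original sample size, holds at up to $n$ times simultaneously, and allows the penalty and the minimum signal to be smaller by a factor of $\log n$. Steps 2 and 3 are deterministic, so they apply to the graphical lasso with any entrywise accurate covariance estimate.
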